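# Gibbs Sampling for Sparse Binary Regression. Overfitting and Two Sharp Mixing Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y=X\beta^*+W$, where $X$ is an $n\times p$ standard Gaussian matrix, $W\sim N(0,\sigma^2I_n)$, and $\beta^*$ is a uniformly random binary vector with $k$ ones. Gamarnik and Zadik found that the first moment curve of this model stops being decreasing at $n_{\rm inf,1}=\sigma^2\log p$, far below the sample size at which $\beta^*$ can be estimated. We show that this value is the exact mixing threshold of the Gibbs sampler for the posterior. Assume $1\ll\sigma^2\ll k=p^{o(1)}$.

(a) If $n\le(1-\epsilon)n_{\rm inf,1}$, the sampler mixes from every initial state in $(k\log p)^{O(1)}$ steps.

(b) If $(1+\epsilon)n_{\rm inf,1}\le n\le ck\log p$, its mixing time is exponential in $n$. The traps are supports that overfit the data.

(c) From a typical initial state, polynomial mixing persists up to $2n_{\rm inf,1}$, and this threshold is also sharp.

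## 1. Introduction

We consider the regression model
$$Y=X\beta^*+W$$
with $n$ samples, $p$ Gaussian features, noise variance $\sigma^2$, and a vector $\beta^*\in\{0,1\}^p$ with $k$ nonzero entries. Gamarnik and Zadik [GZ17a] described its least squares landscape through the curve
$$\Gamma(\zeta)=(2\zeta k+\sigma^2)^{1/2}\exp(-\zeta k\log p/n),\qquad \zeta\in[0,1],$$
where $\zeta$ is the fraction of the true support that is missed. The curve changes shape at three sample sizes:
$$n_{\rm inf,1}=\sigma^2\log p,\qquad n^*=\frac{2k\log p}{\log(1+2k/\sigma^2)},\qquad n_{\rm LASSO}=(2k+\sigma^2)\log p .$$

The last two have an operational meaning. The value $n^*$ is the information theoretic threshold for recovery [GZ17a, RXZ19], and $n_{\rm LASSO}$ is the threshold of the LASSO [Wai09]. When $k\gg\sigma^2$, the first value lies deep inside the region where estimation is impossible, and [GZ17a] see no clear algorithmic role for the geometry there.

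A computational task remains in that region. A statistician who wants to report the uncertainty about $\beta^*$ has to sample from the posterior, and will usually do so by exchanging one feature at a time. We therefore ask:

> *Does anything happen to an algorithm at $n=\sigma^2\log p$? In particular, when does the Gibbs sampler converge if there are too few samples for recovery?*

The closest earlier work concerns larger sample sizes. Local search [GZ17b] and the low temperature Metropolis chain [CSZ24] find $\beta^*$ once $n$ is a large multiple of $k\log p$. Chen, Sheehan and Zadik [CSZ24] also show that local reversible chains can fail to find it when $n=o(k\log(p/k))$. For other sparse priors, the mixing bound of [YWJ16] covers posteriors concentrated on one model, and the sampler of [MW24] takes $n$ proportional to $p$. The samplers of [KSTZ25, KSTZ26] begin with a sparse recovery step. These results do not locate a mixing transition below $n^*$.

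In spin glasses, rare metastable states are expected to slow down worst-case mixing before the Gibbs measure shatters and typical starts become slow. See [GJ19, BJ24, HMRW24, KW26] for bounds on these transitions. We determine both transitions for the regression model, with matching constants.

### Results

(a) Below $n_{\rm inf,1}$, the Gibbs sampler mixes in polynomial time from every state. Near this threshold the couplings $\langle X_i,X_j\rangle/\sigma^2$ between features have order $\sqrt{\log p}/\sigma$. This is much larger than the scale $k^{-1/2}$ of the usual high temperature conditions.

(b) Above $n_{\rm inf,1}$, the mixing time is exponential. Thus, for $n\le ck\log p$ and up to a factor $1\pm\epsilon$ in $n$, the sampler mixes rapidly exactly when $\Gamma$ is decreasing.

(c) The chain started from a posterior sample mixes rapidly up to $2n_{\rm inf,1}$, and slowly between $2n_{\rm inf,1}$ and $n^*$.

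The constants can be guessed as follows. At a support that fits $Y$ perfectly, one exchange raises the squared error by about $2n$. This costs a factor $e^{-n/\sigma^2}$, and $p^{1+o(1)}$ exchanges are available. At a typical support, the new column can also correlate with the residual, which halves the exponent of the cost. Most of the work is to prove that no other state traps the chain earlier.

### 1.1 Methods

Call a partial support *regular* if its residual is not too large and each of its columns has many substitutes. We first prove a Poincaré inequality whose error term is the weight of the irregular sets. It follows the local-to-global method [AL20, ALO20] in its variance form [GM20]. The idea of tolerating atypical pinnings appears in [HMRW24]. To reach worst-case mixing, we give partial supports explicit Gaussian weights in place of their posterior marginals, and we measure the error under $f^2\pi$, where $f$ is the test function and $\pi$ the posterior.

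We then show that below $n_{\rm inf,1}$, every distribution that is nearly invariant under one update gives little weight to irregular sets. These are the locally stationary distributions of [LMR+24]. We prove that they satisfy an approximate Gaussian integration by parts formula, and derive tail bounds from it in the spirit of [Cha07]. The formula omits the columns that the chain cannot move. For a suitable test field, this omission contributes a negative square, which can be dropped. The two steps combine as in the Lyapunov approach to Poincaré inequalities [BBCG08].

**Organization.** Section 2 states the results. Section 3 introduces the Gaussian weights, and Section 4 proves the Poincaré inequality and treats typical starts. Section 5 proves rapid mixing from every start. Section 6 proves the lower bounds, and Section 7 lists open questions.

## 2. Model and the Main Results

The columns $X_1,\dots,X_p$ are i.i.d. with law $\mu=N(0,I_n)$. The noise is $W\sim N(0,\sigma^2I_n)$, and the support $S^*$ of $\beta^*$ is a uniform $k$-subset of $[p]$. All of these are independent. For $T\subset[p]$ put
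$$X_T=\sum_{j\in T}X_j,\qquad R_T=Y-X_T,\qquad\text{where } Y=X_{S^*}+W.$$
We write $T+j$ and $T-j$ for adding and removing an element. Throughout, $p\to\infty$ and
$$\sigma\to\infty,\qquad \sigma^2/k\to0,\qquad \log k=o(\log p).\tag{1}$$
The first condition is the large noise setting in which $n_{\rm inf,1}$ was introduced. The other two are implied by the hypotheses of the all-or-nothing theorem of [GZ17a].

The posterior on $k$-sets is
$$\pi(S)\propto\exp\big(-\|R_S\|^2/2\sigma^2\big).$$
One step of the *Gibbs sampler* $P$ removes a uniform element of $S$, leaving a set $T$, and then adds $j\notin T$ with probability $\pi(j\mid T)\propto\pi(T+j)$. A step costs $O(np)$ operations. Let
$$d_t(S)=\|P^t(S,\cdot)-\pi\|_{\rm TV},\qquad t_{\rm mix}=\min\{t:\max_S d_t(S)\le1/4\}.$$

Fix $\epsilon\in(0,1/2)$. The letter $C$ denotes absolute constants, and $c$ denotes positive constants depending only on $\epsilon$. Both may change from line to line. "W.h.p." means with probability tending to one over $(X,W,S^*)$.

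**Theorem 2.1 (Worst start).** *Assume (1).*

*(a) If $n\le(1-\epsilon)\sigma^2\log p$, then w.h.p. $t_{\rm mix}\le(k\log p)^C$.*

*(b) If $(1+\epsilon)\sigma^2\log p\le n\le ck\log p$, then w.h.p. $t_{\rm mix}\ge e^{cn}$.*

The bound in (b) is at least $p^{c\sigma^2}$, which is superpolynomial. The lazy Metropolis chain that proposes a uniform exchange has the same threshold. Its off-diagonal entries are at least those of $P$ divided by $2p$, so the spectral gap bound behind (a) transfers, and the proof of (b) applies unchanged.

Given the data, $S^*$ has law $\pi$. Starting the chain at $S^*$ is therefore the same as starting it at a typical state.

**Theorem 2.2 (Typical start).** *Assume (1).*

*(a) If $n\le(2-\epsilon)\sigma^2\log p$ and $t\ge(k\log p)^C$, then $d_t(S^*)\to0$ in probability.*

*(b) If $(2+\epsilon)\sigma^2\log p\le n\le(1-\epsilon)n^*$ and $t\le e^{cn}$, then $d_t(S^*)\to1$ in probability.*

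Under (1) we have $n^*/n_{\rm inf,1}\to\infty$, so all three phases in Table 1 occur.

| Sample size | Worst start | Typical start |
|---|---|---|
| $n<n_{\rm inf,1}$ | polynomial | polynomial |
| $n_{\rm inf,1}<n<2n_{\rm inf,1}$ | exponential | polynomial |
| $2n_{\rm inf,1}<n<n^*$ | exponential | exponential |

*Table 1. Convergence time of the Gibbs sampler.*

It was suggested in [GZ17a] that $\beta^*$ becomes a local minimum of the squared error at $n_{\rm inf,1}$. This in fact happens at the second threshold. For $n\asymp\sigma^2\log p$, the asymptotics of Gaussian maxima give, w.h.p.,
$$\min_{i\in S^*,\,j\notin S^*}\|W+X_i-X_j\|^2-\|W\|^2=(2+o(1))n-(2+o(1))\sigma\sqrt{2n\log p},$$
which changes sign at $2\sigma^2\log p$.

In the first two phases, a typical start can be produced without knowing $S^*$.

**Proposition 2.3.** *Assume (1) and $n\le(2-\epsilon)\sigma^2\log p$. A randomized forward selection using $O(npk)$ operations outputs a set whose law given $(X,Y)$ is within expected total variation distance $p^{-c}$ of $\pi$.*

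## 3. The Annealed Model

Put
$$L=\log p,\qquad N=kL=p^{o(1)},\qquad \theta=n/\sigma^2,\qquad\delta=\epsilon/20 .$$
In Sections 3–5 we assume $\theta\le(2-\epsilon)L$. All $o(\cdot)$ terms are uniform over the sets and indices involved. Factors $N^C$ are absorbed into $p^{-c}$ without comment.

### 3.1 Preliminaries

For $\xi\sim\mu$ we use the standard bounds
$$\mathbb P\big(\|\xi\|>\sqrt n+\sqrt{2x}\big)\le e^{-x},\qquad \mathbb P\big(|\|\xi\|^2-n|>2\sqrt{nx}+2x\big)\le2e^{-x}.$$
Together with Gaussian tails and a union bound, they show that w.h.p., for all $i\ne j$,
$$\begin{gathered}\|X_j\|\le\sqrt n+2\sqrt L,\qquad \|X_j\|^2/\sigma^2=\theta+o(L),\qquad|\langle X_i,X_j\rangle|\le C\sigma L,\\ \|Y\|\le C\sigma\sqrt{kL}=o(k\sqrt L),\qquad|\langle Y,X_j\rangle|=o(kL).\end{gathered}\tag{2}$$
For the last bound, note that given $S^*$, either $Y$ or $Y-X_j$ is independent of $X_j$. We work on this event. It implies $\|R_T\|\le N^C$ for $|T|\le k$, and $\log(1/\pi_{\min})\le N^C$, where $\pi_{\min}=\min_S\pi(S)$.

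Let $\varphi_v$ be the density of $N(0,vI_n)$. For $|T|\le k$ define
$$v_T=\sigma^2+k-|T|,\qquad u_T=R_T/v_T.$$
If the missing $k-|T|$ columns were fresh Gaussian vectors, the likelihood of $T$ would be $\varphi_{v_T}(R_T)$. For $|T|<k$ set
$$\ell_T(x)=\frac{\varphi_{v_T-1}(R_T-x)}{\varphi_{v_T}(R_T)},\qquad q_T(j)=\frac{\ell_T(X_j)}p,\qquad \nu_T=\ell_T\,\mu=N\big(u_T,(1-v_T^{-1})I_n\big).$$
When $|T|=k-1$ we have $\pi(j\mid T)=q_T(j)/\sum_{i\notin T}q_T(i)$.

With $v=v_T-1$ and $R=R_T-x$,
$$\log\ell_T(x)=\frac n2\log\Big(1+\frac1v\Big)+\frac{\|R+x\|^2}{2(v+1)}-\frac{\|R\|^2}{2v}.$$
Since $v\ge\sigma^2$, it follows that
$$\log\ell_T(x)\le\theta+o(L)+\frac{\langle R_T-x,x\rangle_+}{v_T-1}\qquad\text{if }\|x\|\le\sqrt n+2\sqrt L.\tag{3}$$

We use three terms.

- A set $T$ is *moderate* if $\|u_T\|^2\le(2-\epsilon/2)L$.
- It is *regular* if it is moderate and $\ell_{T-j}(X_j)\le p^{1-\epsilon/5}$ for every $j\in T$.
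- A vector $x$ is *light* for $T$ if $\ell_T(x)\le p^{1-\epsilon/6}$. Let $J_T$ be the set of $j\notin T$ with $X_j$ light for $T$.

For a nonnegative measure $\rho$ on $k$-sets, let $\rho_t$ be its image under passing to a uniform $t$-subset. Put
$$b(\rho)=\sum_{t=0}^k\rho_t\{T:T\text{ is not regular}\}.$$
This is linear and monotone in $\rho$.

**Lemma 3.1.** *If $T$ is moderate and $|T|<k$, then $\nu_T(\ell_T>p^{1-\epsilon/5})\le p^{-c}$. Moreover, $\mathbb E\,b(\pi)\le p^{-c}$.*

*Proof.* Write $x=u_T+s\xi$, with $s^2=1-1/v_T$ and $\xi\sim\mu$. Then
$$\log\ell_T(x)=\tfrac12\|u_T\|^2+s\langle u_T,\xi\rangle-\frac{\|\xi\|^2}{2v_T}-\frac n2\log(1-1/v_T).$$
The first term is at most $(1-\epsilon/4)L$. Except with probability $p^{-c}$, the second is at most $\epsilon L/40$ and the last two sum to $o(L)$. This proves the first claim.

For a fixed $T\subset S^*$ we have $R_T\sim N(0,v_TI_n)$, so $T$ is moderate except with probability $p^{-c}$. For $j\in T$, the law of $X_j$ given $R_{T-j}$ is $\nu_{T-j}$. The first claim and a union bound over $j$ show that $T$ is regular except with probability $p^{-c}$. The second claim follows because $S^*$ has law $\pi$ given the data. ∎

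**Lemma 3.2.** *Condition on $S^*$. Consider at most $p^{2k}$ random measurable functions $G:\mathbb R^n\to\mathbb R$, each determined by $W$ and a prescribed set of at most $3k$ columns. Suppose $|G|\le p^{1-\epsilon/6}$ and $\int|G|\,d\mu\le1$. Then w.h.p., for all these $G$ and all $|T|\le k$,*
$$\Big|\frac1p\sum_{j\notin T}G(X_j)-\int G\,d\mu\Big|\le p^{-\epsilon/20}.$$

*Proof.* Condition on the variables that determine $G$. The other columns are i.i.d., and $\int G^2d\mu\le p^{1-\epsilon/6}$. By Bernstein's inequality, the average of $G$ over them is within $p^{-\epsilon/20}/2$ of its mean, except with probability $2\exp(-cp^{\epsilon/15})$. This survives a union bound over $p^{2k}=\exp(p^{o(1)})$ functions. Adding or deleting $O(k)$ terms changes the average by $O(kp^{-\epsilon/6})$. ∎

Take $G$ to be $\ell_T$ restricted to the light vectors. With Lemma 3.1 we get, w.h.p.,
$$\sum_{j\in J_T}q_T(j)\le1+p^{-c}\ \text{ for all }T,\qquad \sum_{j\in J_T}q_T(j)\ge1-p^{-c}\ \text{ for moderate }T.\tag{4}$$

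### 3.2 Adding two columns

For $|T|\le k-2$ write
$$\lambda=\frac1{v_T-1},\qquad q_i=q_T(i),\qquad Q_{ij}=q_T(i)\,q_{T+i}(j)=Q_{ji}\quad(i\ne j\text{ outside }T).$$

**Lemma 3.3.** *W.h.p., for every moderate $T$ with $|T|\le k-2$, we have $Q_{ij}=p^{o(1)}q_iq_j$. Moreover, for every $h:J_T\to\mathbb R$,*
$$\sum_{i\ne j}Q_{ij}(h_i+h_j)^2\le2(1+\lambda+p^{-c})\sum_iq_ih_i^2+2(1-\lambda)\Big(\sum_iq_ih_i\Big)^2,$$
*where all sums run over $J_T$.*

*Proof.* We have $Q_{ij}=q_iq_jK(X_i,X_j)$, where
$$K(x,y)=\frac{\varphi_{v_T-2}(R_T-x-y)\,\varphi_{v_T}(R_T)}{\varphi_{v_T-1}(R_T-x)\,\varphi_{v_T-1}(R_T-y)}.$$
This is the density, relative to $\nu_T\otimes\nu_T$, of a Gaussian pair with marginals $\nu_T$ and coordinatewise correlation $-\lambda$. Let $a,a'$ be $x,y$ standardized under $\nu_T$. Then
$$\log K=-\frac n2\log(1-\lambda^2)-\frac{2\lambda\langle a,a'\rangle+\lambda^2(\|a\|^2+\|a'\|^2)}{2(1-\lambda^2)}.$$
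Since $\lambda\le\sigma^{-2}$ and $\|u_T\|^2\le2L$, (2) gives $\log K(X_i,X_j)=O(L/\sigma)$ for $i\ne j$. This is the first claim.

By Mehler's formula, $K$ acts on $L^2(\nu_T)$ with eigenvalue $(-\lambda)^d$ on the Hermite polynomials of degree $d$. So the kernel $K-1+\lambda$ has operator norm $\lambda$. A Gaussian integral gives
$$\iint K^3\,d\nu_T\,d\nu_T=(1-\lambda^2)^{-n}(1-4\lambda^2)^{-n/2}=p^{o(1)}.$$
Let $\kappa=\epsilon/100$ and $\bar K=\min(K,p^\kappa)$. Since $(K-\bar K)^2\le p^{-\kappa}K^3$, the kernel $K-\bar K$ has Hilbert–Schmidt norm at most $p^{-c}$.

Let $\nu'$ be $\nu_T$ restricted to the light vectors. On $L^2(\nu')$, the kernel $A_1=\bar K-1+\lambda$ therefore has norm $\lambda'\le\lambda+p^{-c}$. Define
$$A_{2r}(x,y)=\int A_r(x,z)A_r(z,y)\,d\nu'(z)\quad(r=1,2),\qquad M_r=\big(\sqrt{q_iq_j}\,A_r(X_i,X_j)\big)_{i,j\in J_T}.$$
Then $|A_r|\le p^{r\kappa}$. The matrix $M_2$ is the Gram matrix of the functions $\sqrt{q_i}A_1(X_i,\cdot)$, and $M_4$ is the Gram matrix of their images under $A_1$. Hence $0\preceq M_4\preceq\lambda'^2M_2$.

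Apply Lemma 3.2 to the functions
$$z\mapsto p^{-4\kappa}\ell_T(z)\mathbf 1\{z\text{ light}\}A_r(X_i,z)A_r(z,X_j),\qquad r=1,2.$$
It shows that the $(i,j)$ entry of $M_r^2-M_{2r}$ is at most $p^{-\epsilon/100}\sqrt{q_iq_j}$ in absolute value. By (4), $\|M_r^2-M_{2r}\|\le p^{-c}$. Thus
$$\|M_2\|^2\le\lambda'^2\|M_2\|+p^{-c},\qquad\|M_1\|^2\le\|M_2\|+p^{-c},$$
and so $\|M_1\|\le\lambda+p^{-c}$.

Since $\int K(x,y)\,d\nu_T(y)=1$, Lemma 3.2 similarly gives $\sum_{j\in J_T}q_j\bar K(X_i,X_j)\le1+p^{-c}$. The left side of the claimed inequality is at most $\sum_{i,j}q_iq_j\bar K(X_i,X_j)(h_i+h_j)^2$. Expand the square. The row sum bound controls the square terms. The identity $\bar K=A_1+1-\lambda$ and the bound on $\|M_1\|$ control the cross term. ∎

## 4. A Poincaré Inequality and Typical Starts

The kernel $P$ is reversible and positive semidefinite. Its Dirichlet form is
$$\mathcal E(f)=\mathbb E_\pi\operatorname{Var}(f(S)\mid T),$$
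where $T$ is $S$ with a uniform element removed.

**Proposition 4.1.** *W.h.p. there is a linear functional $\Lambda$ such that every $f$ with $\pi(f^2)=1$ and $\Lambda f=0$ satisfies*
$$\mathcal E(f)+b(f^2\pi)\ge k^{-9}.$$

*Proof.* Let $\rho=f^2\pi$ and $b=b(\rho)$. We may assume $b\le1$. For $|T|\le k$ let $w(T)\propto|T|!\,p^{-|T|}\varphi_{v_T}(R_T)$, with one normalizing constant chosen so that $w=\pi$ on $k$-sets. Then
$$w(T)q_T(j)=\frac{w(T+j)}{|T|+1}.\tag{5}$$
Define $Ug(T)=\sum_{j\notin T}q_T(j)g(T+j)$, and set
$$f_k=\mathbf 1_{\rm regular}\,f,\qquad f_t=\mathbf 1_{\rm regular}\,Uf_{t+1},\qquad a_t=\sum_{|T|=t}w(T)f_t(T)^2,\qquad\Lambda f=f_0(\emptyset).$$
Thus $a_0=0$ and $a_k\ge1-b$. We will bound the increments $D_t=a_t-a_{t-1}$.

Only $j\in J_T$ contribute to $Uf_{t+1}(T)$. By (4) and Cauchy–Schwarz, $(Uf_{t+1})^2\le(1+p^{-c})U(f_{t+1}^2)$. Also $\rho_t(T)=\sum_{j\notin T}\rho_{t+1}(T+j)/(t+1)$. Downward induction using (5) loses a total factor $(1+p^{-c})^k\le2$, and gives the pointwise bounds
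$$w\,U(f_{t+1}^2)\le2\rho_t,\qquad w\,(Uf_{t+1})^2\le2\rho_t.\tag{6}$$
In particular $a_t\le2$.

*The last increment.* Let $T$ be regular with $|T|=k-1$, and let $\bar f=\mathbb E_\pi[f\mid T]$. Minimizing the middle expression below over the constant $\bar f$ and using (4), we obtain
$$\begin{aligned}U(f_k^2)(T)-(1+p^{-c})f_{k-1}(T)^2&\le\sum_{j\in J_T}q_T(j)\big(f_k(T+j)-\bar f\big)^2\\&\le2U\big((f-\bar f)^2\big)(T)+2U\big((f-f_k)^2\big)(T).\end{aligned}$$
Sum over regular $T$ with weights $w$. By (5) and (6),
$$D_k\le2\mathcal E(f)+4b+p^{-c}.\tag{7}$$

*Consecutive increments.* Let $T$ be regular with $|T|=t\le k-2$, and put
$$g_{ij}=f_{t+2}(T+i+j),\qquad\tilde h_i=Uf_{t+2}(T+i),\qquad h_i=f_{t+1}(T+i).$$
If $T+i+j$ is regular, the first claim of Lemma 3.3 shows that $i,j\in J_T$. Hence all three functions are supported on indices in $J_T$. Write
$$\|h\|^2=\sum_iq_ih_i^2,\qquad\bar h=\sum_iq_ih_i=f_t(T),\qquad e_T=\sum_iq_i(\tilde h_i-h_i).$$
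We expand the inequality
$$0\le\sum_{i\ne j\in J_T}Q_{ij}\big(g_{ij}-(h_i+h_j-\bar h)\big)^2 .$$
Since $\sum_jQ_{ij}g_{ij}=q_i\tilde h_i$ and $h_i\tilde h_i=h_i^2$, the cross term equals $-4\|h\|^2+2\bar h^2+2\bar he_T$. Lemma 3.3 applied to $h-\bar h/2$, together with (4), gives
$$\sum_{i\ne j\in J_T}Q_{ij}(h_i+h_j-\bar h)^2\le(2+2\lambda+p^{-c})\|h\|^2-(1+2\lambda)\bar h^2.$$
Therefore
$$0\le\sum_{i\ne j}Q_{ij}g_{ij}^2-(2-2\lambda-p^{-c})\|h\|^2+(1-2\lambda)\bar h^2+2\bar he_T.$$

Sum over regular $T$ with weights $w$. The first term sums to at most $a_{t+2}$. By (6), $\|h\|^2$ sums to at least $a_{t+1}-2b$. The term $\bar h^2$ sums to $a_t$. Finally, $\tilde h_i-h_i$ vanishes when $T+i$ is regular, so Cauchy–Schwarz and (4)–(6) give $\sum_Tw(T)e_T^2\le4b$. With $\eta=C\sqrt b+p^{-c}$, we conclude that
$$\Big(1-\frac2{\sigma^2+k-t-1}\Big)D_{t+1}\le D_{t+2}+\eta.\tag{8}$$

The product of the inverses of these factors telescopes:
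$$\prod_{m=1}^{k-1}\frac{\sigma^2+m}{\sigma^2+m-2}=\frac{(\sigma^2+k-1)(\sigma^2+k-2)}{\sigma^2(\sigma^2-1)}\le k^2.$$
So (7) and (8) give $D_t\le k^2(2\mathcal E(f)+k\eta)$ for every $t$. Summing over $t$ yields $1-b\le k^4(2\mathcal E(f)+\eta)$. For large $p$ this is impossible if $\mathcal E(f)+b<k^{-9}$. ∎

**Proof of Theorem 2.2(a).** Let $\rho^{(s)}=P^s(S^*,\cdot)=F_s\pi$. We first find a time at which this law is locally stationary, as in [LMR+24]. Jensen's inequality, the chain rule for entropy, and the inequality $\operatorname{Ent}F\ge\operatorname{Var}\sqrt F$ give
$$\operatorname{Ent}_\pi F_s-\operatorname{Ent}_\pi F_{s+1}\ge\mathbb E_\pi\operatorname{Ent}(F_s\mid T)\ge\mathcal E(\sqrt{F_s}).$$
Since $\operatorname{Ent}_\pi F_0\le\log(1/\pi_{\min})\le N^C$, there is a deterministic $t_0\le N^C$ such that $\mathcal E(\sqrt{F_s})\le k^{-10}$ for some $s\le t_0$.

For each fixed $s$ we have $\mathbb E[\rho^{(s)}\mid X,Y]=\pi$. By Lemma 3.1 and Markov's inequality, w.h.p.
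$$b(\pi)+\sum_{s\le t_0}b(\rho^{(s)})\le p^{-c}.$$

Let $f=\sqrt{F_s}$ at the time found above, and let $V=\operatorname{Var}_\pi f\le1$. If $V>0$, choose $\alpha^2+\alpha'^2=1$ so that $g=\alpha+\alpha'(f-\pi(f))/\sqrt V$ has $\Lambda g=0$. Then
$$\pi(g^2)=1,\qquad\mathcal E(g)\le\mathcal E(f)/V,\qquad g^2\le(2+f^2)/V.$$
Proposition 4.1 gives
$$V\le k^9\big(\mathcal E(f)+2b(\pi)+b(\rho^{(s)})\big)=o(1).$$
Finally, $d_s(S^*)\le\sqrt{1-\pi(f)^2}=\sqrt V$, and $d_t$ is nonincreasing in $t$. ∎

**Proof of Proposition 2.3.** Start from $T=\emptyset$, and $k$ times add an index $j\notin T$ with probability proportional to $\ell_T(X_j)$. This is importance resampling [CD18], applied to small Gaussian increments as in [FHH20].

Define laws $\mathbb H_t$ for the data and the selected sequence as follows. Draw $Y\sim N(0,(k+\sigma^2)I_n)$. In each of the first $t$ steps, choose a uniform unused index and draw its column from $\nu_T$. Draw all other columns from $\mu$, and finish with the algorithm. Then $\mathbb H_k$ is the regression model with a random ordering of $S^*$. Under $\mathbb H_0$, the whole sequence is chosen by the algorithm.

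Condition on $Y$ and the first $t$ steps. Under $\mathbb H_t$ and $\mathbb H_{t+1}$, the unused columns and the next index $j$ have respective densities
$$\frac{\ell_T(X_j)}{\sum_{i\notin T}\ell_T(X_i)}\qquad\text{and}\qquad\frac{\ell_T(X_j)}{p-t}$$
relative to $\mu^{\otimes(p-t)}$ times counting measure. Their total variation distance is $\mathbb E(1-Z)_+$, where $Z=(p-t)^{-1}\sum_{i\notin T}\ell_T(X_i)$.

If $T$ is moderate, truncation at $p^{1-\epsilon/5}$ and Lemma 3.1 bound this by $p^{-c}+(p^{1-\epsilon/5}/(p-t))^{1/2}$. The set $T$ is moderate except with probability $p^{-c}$. Summing over $t$ gives $\|\mathbb H_0-\mathbb H_k\|_{\rm TV}\le p^{-c}$. The expected distance between the conditional laws given $(X,Y)$ is at most twice this. ∎

## 5. Proof of Theorem 2.1(a)

In this section $\theta\le(1-\epsilon)L$. By (2), every column satisfies $\|X_j\|^2\le\sigma^2L$.

**Proposition 5.1.** *W.h.p., every $f$ with $\pi(f^2)=1$ satisfies*
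$$b(f^2\pi)\le N^C\big(\sqrt{\mathcal E(f)}+p^{-c}\big).$$

This implies the theorem. Let $\gamma$ be the spectral gap of $P$. The span of the top two eigenfunctions contains an $f$ with $\pi(f^2)=1$ and $\Lambda f=0$, and this $f$ has $\mathcal E(f)\le\gamma$. Propositions 4.1 and 5.1 give
$$k^{-9}\le\gamma+N^C(\sqrt\gamma+p^{-c}),$$
so $\gamma\ge N^{-C}$. Since $P$ is positive semidefinite, $t_{\rm mix}\le\lceil\gamma^{-1}\log(4/\pi_{\min})\rceil\le N^C$.

### 5.1 Roadmap and resampling

Let $S\sim\rho=f^2\pi$, and write
$$u=R_S/\sigma^2,\qquad z_i=\langle u,X_i\rangle\quad(i\in S).$$
By (3), a column is easy to replace unless $z_i$ is of order $L$ or larger. We show first that a positive fraction of the $z_i$ lie below a small multiple of $L$, and then that all of them do. Last, we show that this survives the removal of a random subset.

Call a quantity *negligible* if its absolute value is at most $N^C(\sqrt{\mathcal E(f)}+p^{-c})$. The high probability events used below do not depend on $f$. All variables integrated against $\rho$ are bounded by $N^C$, so events of negligible probability can be discarded.

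**Lemma 5.2.** *Suppose $|F(T,j)|\le N^C$ and $|\sum_j\pi(j\mid T)F(T,j)|\le p^{-c}$ for all $T$ of size $k-1$. Then $\mathbb E_\rho\sum_{i\in S}F(S-i,i)$ is negligible.*

*Proof.* Let $g=\mathbb E_\pi[f^2\mid T]^{1/2}$. Since $g\ge\mathbb E_\pi[\,|f|\mid T]\ge|\mathbb E_\pi[f\mid T]|$, we have $\mathbb E_\pi(|f|-g)^2\le2\mathcal E(f)$. By Cauchy–Schwarz, $\mathbb E_\pi|f^2-g^2|\le3\sqrt{\mathcal E(f)}$. The quantity in question is $k\,\mathbb E_\pi[f^2F]$. Conditioning on $T$ gives $|\mathbb E_\pi[g^2F]|\le p^{-c}$, and the claim follows. ∎

**Lemma 5.3.** *Except with negligible $\rho$-probability:*

*(i) $\|u\|^2\le\theta+2\delta L$, and $\|u_{S-i}\|^2\le\theta+2\delta L$ for all $i\in S$;*

*(ii) $z_i\ge-L$ for all $i\in S$;*

*(iii) at least $\delta k/2$ indices $i\in S$ have $z_i<\delta L$.*

*Proof.* For $|T|=k-1$ put
$$y=R_T/\sigma^2,\qquad\xi_j=\langle y,X_j\rangle/\|y\|,\qquad r=\min(\|y\|,\sqrt L),\qquad\tau=r-\delta\sqrt L.$$
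By (2), $\pi(j\mid T)$ is proportional to $e^{\|y\|\xi_j}$ up to factors $p^{o(1)}$. Since $\|y\|\ge r$,
$$\pi(\xi_j<\tau\mid T)\le p^{o(1)}\frac{\sum_{\xi_j<\tau}e^{\|y\|(\xi_j-\tau)}}{\sum_{\xi_j\ge\tau}e^{\|y\|(\xi_j-\tau)}}\le p^{o(1)}\frac{\sum_{\xi_j<\tau}e^{r\xi_j-r^2/2}}{\sum_{|\xi_j-r|\le\delta\sqrt L}e^{r\xi_j-r^2/2}},$$
with sums over $j\notin T$. The summands on the right are at most $p^{1/2+\delta}$. Their Gaussian mean is at most $p^{-\delta^2/2}$ in the numerator, and is $1-o(1)$ in the denominator. By Lemma 3.2, the probability is at most $p^{-c}$ for every $T$.

Let $x_i=\|R_{S-i}\|/(\sigma^2\sqrt L)$. By (2), $x_i=\|u\|/\sqrt L+o(1)$. Lemma 5.2 now shows that, except with negligible probability,
$$z_i+\theta+o(L)=\frac{\langle R_{S-i},X_i\rangle}{\sigma^2}\ge Lx_i\big(\min(x_i,1)-\delta\big)\qquad\text{for all }i\in S.\tag{9}$$
The right side is at least $-\delta^2L/4$, which proves (ii).

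Since $X_S=Y-\sigma^2u$,
$$\frac1k\sum_{i\in S}z_i\le\frac{\|u\|\,\|Y\|}k=o(\sqrt L)\,\|u\|.\tag{10}$$
For the index with the smallest $z_i$, (9) and (10) give
$$x_i\big(\min(x_i,1)-\delta-o(1)\big)\le\theta/L+o(1).$$
This forces $x_i<1$, and then $x_i^2\le\theta/L+\delta+o(1)$. All the $x_i$ agree up to $o(1)$, so (i) follows. The average in (10) is now at most $o(L)$. Markov's inequality for the nonnegative numbers $z_i+L$ gives (iii). ∎

### 5.2 Integration by parts

Define the cutoff
$$\psi(z)=\min\big(1,e^{\delta(z-4\delta L)}\big),\qquad\psi_i=\psi(z_i),\qquad H=\sum_{i\in S}\psi_i .$$
Its right derivative satisfies $0\le\psi'\le\delta\psi$. Also $\psi(z)\le p^{-\delta^2}$ for $z\le3\delta L$, and $\psi(z)=1$ for $z\ge4\delta L$.

For each $T$ of size $k-1$, let $V_T:\mathbb R^n\to\mathbb R^n$ be a vector field determined by $Y$ and the columns in $T$. Suppose that on the event (2) its norm and Lipschitz constant are at most $N^C$. Put
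$$F_T(x)=\Big\langle x-\frac{R_T-x}{\sigma^2},\,V_T(x)\Big\rangle-\operatorname{div}V_T(x).$$

**Lemma 5.4.** *W.h.p., simultaneously for any $k$ prescribed families $(V_T)$, the quantity $\mathbb E_\rho\sum_{i\in S}(1-\psi_i)F_{S-i}(X_i)$ is negligible.*

*Proof.* The Lebesgue density of $\nu_T$ is proportional to $\exp(-\|x\|^2/2-\|R_T-x\|^2/2\sigma^2)$. Integration by parts gives $\int F_T\,d\nu_T=0$. Also $\int F_T^2\,d\nu_T\le N^C$.

Let $z(x)=\langle R_T-x,x\rangle/\sigma^2$. If $\|u_T\|^2>\theta+2\delta L$, set $\chi_T=0$. Otherwise set
$$\chi_T(x)=\big(1-\psi(z(x))\big)\,\mathbf 1\{\|x\|\le\sqrt n+2\sqrt L\}.$$
In the second case, write $x=u_T+s\xi$ as in Lemma 3.1. Then
$$z(x)=\|u_T\|^2+s(1-\sigma^{-2})\langle u_T,\xi\rangle-\frac{\|\xi\|^2}{\sigma^2+1}.$$
Except with probability $p^{-c}$, the middle term is at most $\delta L/2$, the last fraction is $\theta+o(L)$, and $\|x\|\le\sqrt n+2\sqrt L$. On that event $z(x)\le3\delta L$. Hence $\int(1-\chi_T)\,d\nu_T\le p^{-c}$, and Cauchy–Schwarz gives
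$$\Big|\int\chi_TF_T\,d\nu_T\Big|\le p^{-c}.$$

Where $\chi_T(x)>0$, (3) gives
$$\log\ell_T(x)\le\theta+4\delta L+o(L)\le(1-\epsilon/6)L.$$
This is the step that determines the constant in Theorem 2.1(a). We can therefore apply Lemma 3.2 to $N^{-C}\ell_T\chi_TF_T$, replaced by zero whenever the required bounds fail. It yields
$$\Big|\sum_{j\notin T}q_T(j)\chi_T(X_j)F_T(X_j)\Big|\le p^{-c}.$$

If $\chi_T\not\equiv0$, then $T$ is moderate, so $\sum_{j\notin T}q_T(j)\ge1/2$ by (4). Thus Lemma 5.2 applies to $\chi_T(X_j)F_T(X_j)$. By Lemma 5.3(i), $\chi_{S-i}(X_i)=1-\psi_i$ for all $i$, except with negligible probability. ∎

**Lemma 5.5.** *$\mathbb E_\rho H$ is negligible.*

*Proof.* Apply Lemma 5.4 to
$$V_T(x)=\sum_{j\in T}\psi\big(\langle R_T-x,X_j\rangle/\sigma^2\big)X_j .$$
With $g=\sum_{j\in S}\psi_jX_j$, we have $V_{S-i}(X_i)=g-\psi_iX_i$ and $-\operatorname{div}V_{S-i}(X_i)\le\delta LH$. We also have the identity
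$$\sum_{i\in S}(1-\psi_i)X_i=Y-\sigma^2u-g.$$
Hence $\Sigma=\sum_i(1-\psi_i)F_{S-i}(X_i)$ satisfies
$$\begin{aligned}\Sigma&\le\langle Y-\sigma^2u,g\rangle-\|g\|^2-(k-H)\langle u,g\rangle+\sum_i\psi_i(1-\psi_i)\big(z_i-\|X_i\|^2\big)+(k-H)\delta LH\\&\le\sum_{j\in S}\psi_j\Big[\langle Y,X_j\rangle-\sigma^2z_j+4\delta L-(k-H)(z_j-\delta L)\Big].\end{aligned}$$
The second line drops $-\|g\|^2$ and uses $(1-\psi_i)z_i\le4\delta L$.

On the event of Lemma 5.3, we have $k-H\ge\delta k/3$ by (iii). The first three terms in the bracket sum to at most $o(kL)$, by (2) and (ii). So on that event
$$\Sigma\le-(k-H)\sum_{j\in S}\psi_j\,(z_j-2\delta L)\le-H+p^{-c}.$$
For the last step, an index with $z_j\ge3\delta L$ contributes at most $-\psi_j$, and every other index has $\psi_j\le p^{-\delta^2}$. Since $\mathbb E_\rho\Sigma$ is negligible, so is $\mathbb E_\rho H$. ∎

Consequently, all $z_i$ are below $4\delta L$ except with negligible probability. Lemma 5.4 also remains true without the factors $1-\psi_i$.

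### 5.3 Proof of Proposition 5.1

Fix $1\le m\le k-1$, and put $v=\sigma^2+m$ and $\tilde\psi(z)=\psi(z-3\delta L)$. Let $V_T(x)$ be the average of
$$\tilde\psi\big(\langle X_{B'}+x,X_j\rangle/v\big)X_j$$
over all $(m-1)$-subsets $B'\subset T$ and all $j\in T\setminus B'$.

Given $S$, choose a uniform $m$-subset $B\subset S$ and a uniform $j\in S\setminus B$. Let $\zeta=\langle X_B,X_j\rangle/v$. Then $\frac1k\sum_iF_{S-i}(X_i)$ is the conditional mean, given $S$, of
$$\tilde\psi(\zeta)\Big(\frac vm\zeta-z_j\Big)-\tilde\psi'(\zeta)\frac{\|X_j\|^2}v.\tag{11}$$
So (11) has negligible expectation.

Suppose $z_j<4\delta L$. If $\zeta\ge6\delta L$, then (11) is at least $\delta L\,\tilde\psi(\zeta)$. Otherwise $\tilde\psi(\zeta)\le p^{-\delta^2}$, and (11) is at least $-p^{-c}$. Since $\tilde\psi(\zeta)=1$ for $\zeta\ge7\delta L$, the event $\zeta\ge7\delta L$ has negligible probability.

Use this for $m$, and also for $m-1$ when $m\ge2$, and take a union bound over $j$. Except with negligible probability,
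$$\langle X_{B\setminus\{j\}},X_j\rangle\le7\delta Lv\qquad\text{for all }j\in S.$$
This also holds trivially for $m=0$.

Now let $T=S\setminus B$, so that $v_T=v$ and $R_T=\sigma^2u+X_B$. For $j\in T$ we get $\langle R_T,X_j\rangle\le11\delta Lv$. By (3),
$$\log\ell_{T-j}(X_j)\le\theta+11\delta L+o(L)\le(1-\epsilon/5)L.$$
Moreover,
$$\begin{aligned}\|R_T\|^2&=\sigma^4\|u\|^2+\sum_{j\in B}\big(2\sigma^2z_j+\|X_j\|^2+\langle X_{B-j},X_j\rangle\big)\\&\le L\big(\sigma^4+8\delta m\sigma^2+m\sigma^2+7\delta mv\big)\le Lv^2 .\end{aligned}$$
So $T$ is regular except with negligible probability. The empty set is regular by (2). Summing over $m$ proves the proposition. ∎

## 6. The Bottlenecks

For a $k$-set $S_0$ and an integer $m\ge1$, let
$$\mathcal B=\{S:|S\setminus S_0|<m\},\qquad\partial\mathcal B=\{S:|S\setminus S_0|=m\}.$$
The chain can leave $\mathcal B$ only through $\partial\mathcal B$. Stationarity gives $P^s(S_0,\partial\mathcal B)\le\pi(\partial\mathcal B)/\pi(S_0)$ for every $s$. Hence
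$$d_t(S_0)\ge1-\pi(\mathcal B)-t\,\frac{\pi(\partial\mathcal B)}{\pi(S_0)}.\tag{12}$$

### 6.1 Overfitted supports

We use the following case of the Pure Noise theorem.

**Theorem 6.1** ([GZ17a, Theorem 3.1]). *There is a constant $D_0>1$ with the following property. Let $X'$ be an $n\times p'$ standard Gaussian matrix, and let $Y'\sim N(0,s^2I_n)$ be independent of it. Suppose $k'\to\infty$, $k'\le s^2\le3k'$, and $k'\log k'\le n\le k'\log p'/(2\log D_0)$. Then w.h.p. some $k'$-set $B$ satisfies*
$$\|Y'-X'_B\|\le D_0\sqrt{n(k'+s^2)}\,\exp(-k'\log p'/n).$$

**Lemma 6.2.** *For every $\eta>0$ there is $c_0>0$ such that, if $\sigma^2L\le n\le c_0kL$, then w.h.p. there are two disjoint $k$-sets $S$ with $\|R_S\|\le\eta n/\sqrt L$.*

*Proof.* Split the indices outside $S^*$ into two halves, and carry out the following construction in each. Let $k'=\lceil\alpha n/L\rceil$, where $\alpha\ge100$ is a large constant. Take $c_0\le1/64$ small enough that $3k'\le k/2$. Since $n/L\to\infty$, w.h.p. all columns satisfy $\|X_j\|^2\le2n$, and $\|Y\|\le2\sqrt{nk}\le k\sqrt L/4$.

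First select $k-3k'$ columns, each from its own fresh block of $\lfloor p/(8k)\rfloor$ columns. Let $R$ be the current residual. Except with probability $\exp(-p^{1/2-o(1)})$, the block contains a column with $\langle R,X_j\rangle\ge\sqrt L\|R\|$. Select such a column. Then $\|R-X_j\|^2\le\|R\|^2-2\sqrt L\|R\|+2n$. Considering separately whether or not $\|R\|\ge2n/\sqrt L$, we get
$$\|R-X_j\|\le\max\big(\|R\|-\sqrt L/2,\ 3n/\sqrt L\big).$$
At the end of this stage the residual has norm at most $3n/\sqrt L\le0.3\sqrt{nk'}$.

Next add $2k'$ fresh columns without inspecting them. Their sum has norm $(1+o(1))\sqrt{2nk'}$ w.h.p. So the new residual $r$ satisfies $s^2:=\|r\|^2/n\in[k',3k']$.

Finally, apply Theorem 6.1 to a fresh pool of $p'=\lfloor p/4\rfloor$ columns. Its hypotheses hold for large $\alpha$, because $\log k'=o(L)$. We have $\|Y'\|=(1+o(1))\|r\|$ w.h.p., so by rotation invariance we may replace $Y'$ by $r$ at an additive cost $o(\sqrt{nk'})$. The final residual has norm at most
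$$\big(2D_0\sqrt\alpha\,e^{-\alpha}+o(1)\big)\,n/\sqrt L .$$
For large $\alpha$ this is at most $\eta n/\sqrt L$. ∎

**Proof of Theorem 2.1(b).** Let $m=\lfloor\delta^2n/(8L)\rfloor$. Then $m\to\infty$ and $m\le k/4$. Lemma 6.2 with $\eta=\delta^2/4$ gives two disjoint $k$-sets whose residuals have norm at most $\delta\sqrt{2mn}$. Their balls are disjoint, so one of the sets, $S_0$, has $\pi(\mathcal B)\le1/2$.

For disjoint $m$-sets $B,B'$, the chi-square lower tail gives
$$\|X_B-X_{B'}\|\ge(1-\delta)\sqrt{2mn}$$
except with probability $e^{-\delta^2n/2}$. There are at most $p^{2m}\le e^{\delta^2n/4}$ such pairs, so w.h.p. this holds for all of them. Every $S\in\partial\mathcal B$ then has $\|R_S\|\ge(1-2\delta)\sqrt{2mn}$. Therefore
$$\frac{\pi(\partial\mathcal B)}{\pi(S_0)}\le(kp)^m\exp\Big(-(1-4\delta)\frac{mn}{\sigma^2}\Big)\le\exp\Big(mL\big[1+o(1)-(1-4\delta)(1+\epsilon)\big]\Big)\le e^{-cn}.$$
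The claim follows from (12). ∎

### 6.2 The true support

**Proof of Theorem 2.2(b).** Take $S_0=S^*$ and $m=\lfloor\delta\sigma^2\rfloor$. Since $m\log k=o(n)$, w.h.p.
$$\frac{\|W\|^2}{\sigma^2}\le n+o(n),\qquad\frac{\|W+X_B\|^2}{\sigma^2+m}\ge n-o(n)\quad\text{for all $m$-sets }B\subset S^*.$$
Condition on $S^*$, $W$ and the columns in $S^*$, and average over the other columns. On the event above,
$$\mathbb E\,\frac{\pi(\partial\mathcal B)}{\pi(S^*)}\le p^m\sum_B\frac{\varphi_{\sigma^2+m}(W+X_B)}{\varphi_{\sigma^2}(W)}\le p^m\Big(1+\frac m{\sigma^2}\Big)^{-n/2}e^{o(n)}.$$
We have $mL\le\delta n/(2+\epsilon)$, $m/\sigma^2\to\delta$, and $\frac12\log(1+\delta)\ge\delta/(2+\delta)$. Since $\delta<\epsilon$, the expectation is at most $e^{-cn}$. By Markov's inequality, w.h.p. $\pi(\partial\mathcal B)/\pi(S^*)\le e^{-cn}$.

It remains to show that $\pi(\mathcal B)\to0$. Reeves, Xu and Zadik [RXZ19, Theorem 3] prove the following. If $k\le p^{1/3}$, $k/\sigma^2\to\infty$, and $n\le(1-\epsilon')\,2k\log(p/k)/\log(1+k/\sigma^2)$ for a fixed $\epsilon'>0$, then
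$$\mathbb E\big\|\beta^*-\mathbb E[\beta^*\mid X,Y]\big\|^2=(1-o(1))k.$$
Under (1) their threshold is asymptotic to $n^*$, so this applies. The left side equals $k-\mathbb E|S\cap S^*|$, where $S\sim\pi$ is conditionally independent of $S^*$. Every $S\in\mathcal B$ has $|S\cap S^*|\ge k/2$, so $\mathbb E\,\pi(\mathcal B)\to0$. Now apply (12). ∎

## 7. Conclusions and Open Questions

Between $n_{\rm inf,1}$ and $2n_{\rm inf,1}$, supports that fit the data too well trap the Gibbs sampler, although almost all of the posterior mass lies on states from which it mixes. We have not determined whether a chain started independently of the data avoids these traps. We conjecture that it does.

Our lower bounds concern local Markov chains. It is open whether some other polynomial time algorithm samples from the posterior between $2n_{\rm inf,1}$ and $n^*$.

The assumption $k=p^{o(1)}$ lets errors of size $p^{-c}$ absorb every power of $k$. For polynomially large $k$ we expect the thresholds to depend on $\log k/\log p$, and a different treatment of these errors is needed. The case of bounded $\sigma$ and the true order of the mixing time below the threshold are also open.
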